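# Consensus without Convergence for the Axis-Angle Law with Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thunberg and Hu proved that a max-type Lyapunov function makes the consensus set attractive under uniformly strongly connected switching with a dwell time. We present three theorems that show how far this conclusion can be improved. They concern the axis-angle law on $SO(3)$ from the same work, with unit weights, at least three agents, and rotation angles below $\pi$. In the first two, the initial rotations are fixed and have no common axis. First, a set other than $\{0\}$ is the limit set of the agents for some such switching signal if and only if it is a continuum in a sphere about the origin whose radius is less than the largest initial angle. Second, a positive function whose logarithmic derivative tends to zero occurs as the order of the disagreement if and only if it is square integrable. Third, a single signal can make the agents synchronize without converging, for a set of initial attitudes of Haar probability arbitrarily close to one.

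## 1 Introduction

Consensus under switching topologies is a basic problem in the theory of multi-agent systems [2,3,4]. The word has two meanings. In the weaker one, the distances between the agents tend to zero. In the stronger one, all states converge to a common constant.

Under the usual convexity assumption [4,5,6], the two meanings coincide. The convex hulls of the states are nested, so they shrink to a point once their diameters tend to zero. Thunberg and Hu [1], see also [7], replaced convexity by a condition on the agents that maximize a function of the state. They proved that uniform strong connectivity then makes the consensus set quasi-uniformly attractive. Their theorem provides neither a limit point nor a rate.

One application in [1] is attitude synchronization with the axis-angle law, which is studied further in [8,9]. Convergence to a static attitude is named as a desirable property in [9, Section 3.1]. In recent work on a discrete-time algorithm with a fixed graph, Sidorenko and Thunberg [10] show that consensus does imply convergence to a point at a linear rate. We are not aware of an earlier result that decides this question for the axis-angle law under all uniformly strongly connected signals.

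Here we show that convergence fails for three or more agents, and we determine what can happen instead. The Lyapunov function confines the limit set to a sphere and makes the disagreement square integrable. For initial rotations without a common axis, our first two theorems are converses to these facts. They leave aside the limit set $\{0\}$ and rates whose logarithmic derivative does not tend to zero. In these theorems the signal depends on the initial state. The third theorem gives one signal that prevents convergence for all initial states outside a set of arbitrarily small measure.

Other kinds of nonconvergence are known. Discontinuous protocols can have Filippov solutions that slide inside the consensus set [12], whereas here the vector fields are analytic and every consensus state is an equilibrium. The rotating motions on spheres in [11] stay away from the consensus set, whereas our solutions approach it. The closest analogue is a smooth gradient flow that spirals towards a circle of equilibria [13]. That vector field is built for the purpose, while we choose only the topology.

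Three known ideas enter the construction. Rotated couplings can destabilize consensus on directed graphs [14]. A loss of stability along a line of equilibria can produce small heteroclinic excursions [15]. In a system with symmetry, resonance can turn an oscillation into a drift [16]. The proofs below are self-contained.

Every signal that we construct is uniformly strongly connected and has one active edge at a time. Its dwell times are at least one and bounded above, so it meets the switching assumptions of [1].

## 2 Preliminaries

### 2.1 Dynamics

Let $B_\pi$ be the open ball of radius $\pi$ about the origin of $\mathbb R^3$, and let $\widehat x v=x\times v$. Agent $i\in\{1,\dots,n\}$ has attitude $\exp(\widehat x_i)$, where $x_i\in B_\pi$. With unit weights, the law of [1, Section 4.5] is

$$\dot x_i=L_{x_i}\omega_i,\qquad \omega_i=\sum_{j\in\mathcal N_i(t)}(x_j-x_i),\tag{1}$$

where $\omega_i$ is the angular velocity and

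$$L_x=I+\frac{\widehat x}{2}+\frac{1-a(|x|)}{|x|^2}\,\widehat x^{\,2},\qquad a(\theta)=\frac\theta2\cot\frac\theta2 .$$

On $(0,\pi)$ we have $0<a<1$ and $a'<0$.

For a unit vector $u$, we regard the plane $u^\perp$ as a complex line by setting $\mathrm i v=u\times v$. Then $L_{\theta u}$ fixes $u$ and acts on $u^\perp$ as multiplication by

$$\lambda(\theta)=a(\theta)+\mathrm i\,\theta/2 .$$

In particular, $x^TL_x=x^T$, $\|L_x\|\le\pi/2$, and $v^TL_xv\ge a(|x|)|v|^2$. The flow of (1) commutes with a simultaneous rotation of all the vectors $x_i$.

A state is *coaxial* if all $x_i$ lie on one line through the origin. From such a state the agents stay on that line, and (1) is the scalar linear consensus system.

### 2.2 Connectivity

The neighbor sets $\mathcal N_i(t)$ define a directed graph at each time. We omit self-loops and call this time-varying graph the *signal*.

**Definition 1.** A signal is *admissible* if there are $\tau_D,T>0$ such that it is constant on consecutive intervals of length at least $\tau_D$, and its union graph over every interval $[t,t+T)$ is strongly connected. It is *elementary* if, in addition, $\tau_D\ge 1$ and exactly one edge is active at each time.

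### 2.3 Disagreement and limit sets

We use the functions

$$d=\max_{i,j}|x_i-x_j|,\quad V_i=|x_i|^2,\quad \overline V=\max_iV_i,\quad \underline V=\min_iV_i,\quad r=\overline V-\underline V .$$

The letters $c,C$ denote positive constants that may change between occurrences. We write $f\asymp g$ if $cg\le f\le Cg$.

**Definition 2.** The *limit set* $\Omega\subset\mathbb R^3$ of a solution is the set of cluster points of $x_1(t)$ as $t\to\infty$.

**Lemma 3.** Along every solution, $\overline V$ is nonincreasing and

$$|\dot x_i|\le 2nd,\qquad |\dot d|\le 4nd\ \text{ a.e.},\qquad \underline V(t')\ge\underline V(t)-n\int_t^{t'}d^2\quad(t'\ge t).\tag{2}$$

For an admissible signal, $\int_{t_0}^\infty d^2\le C$, where $C$ depends only on $n,\tau_D,T$. Moreover, $d(t)\to0$, and $\lim\overline V<\overline V(t_0)$ if $d(t_0)>0$.

Thus all agents have the same limit set. The monotonicity of $\overline V$ and the conclusion $d\to0$ are due to [1]. Proofs not given directly are in Section 5.

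## 3 Main results

**Theorem 4.** Let $n\ge3$, let $x^0\in B_\pi^n$ be non-coaxial, and let $K\subset\mathbb R^3$ with $K\ne\{0\}$. There is an admissible signal for which the solution from $x^0$ has $\Omega=K$ if and only if $K$ is a nonempty compact connected subset of a sphere

$$\{y:|y|=\theta_\infty\},\qquad 0<\theta_\infty<\max_i|x_i^0| .$$

The signal can then be chosen elementary.

**Theorem 5.** Let $n\ge3$ and let $x^0\in B_\pi^n$ be non-coaxial. Let $\rho:[0,\infty)\to(0,\infty)$ be continuously differentiable with $\dot\rho/\rho\to0$. There is an admissible signal for which the solution from $x^0$ satisfies $d(t)\asymp\rho(t)$ if and only if $\int_0^\infty\rho^2<\infty$. The signal can then be chosen elementary.

**Theorem 6.** Let $n\ge3$, let $\mathcal X$ be a nonempty compact subset of $\{x\in B_\pi^n:x_1\times x_2\neq0\}$, and let $0<\theta_\infty<\min_{\mathcal X}|x_1|$. There are one elementary signal and a number $\delta>0$ such that every solution with $x(0)\in\mathcal X$ satisfies

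$$d(t)\to0,\qquad |x_i(t)|\to\theta_\infty\ \text{ for all } i,\qquad \operatorname{diam}\Omega\ge\delta .$$

**Remark 7.** The connectivity window $T$ of each constructed signal is finite but depends on the data of the theorem. Theorem 4 does not decide when $\Omega=\{0\}$ is possible.

Two corollaries follow. For the first, note that $\{x_1\times x_2\ne0\}$ corresponds to an open set of full Haar measure in $SO(3)^n$, and apply Theorem 6 to a large compact subset.

**Corollary 8.** For $n\ge3$ and $\varepsilon>0$, there is an elementary signal under which independent Haar-distributed initial attitudes synchronize almost surely, but converge with probability less than $\varepsilon$.

The second concerns the time $T(\eta)$ in the definition of quasi-uniform attractivity in [1]. This is a time within which every solution comes $\eta$-close to the consensus set. Since the distance to that set is comparable to $d$, we can apply Lemma 3, and Theorem 5 with $\rho(t)=(t+2)^{-1/2}/\log(t+2)$.

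**Corollary 9.** For every admissible signal, one can take $T(\eta)=C\eta^{-2}$. For $n\ge3$, there is an elementary signal with a solution that needs time at least $c\eta^{-2}/\log^2(1/\eta)$ for all small $\eta$. Hence the exponent $2$ is optimal.

## 4 Examples and interpretations

### 4.1 Overshoot

Near a consensus point of norm $\theta$, an agent that follows another approaches it along a spiral, because $\lambda(\theta)$ is not real. Suppose agent 3 starts at agent 1 and follows agent 2 for time $\pi/\theta$. In the tangential linearization, its final distance from agent 1 is $|1+\mathrm i e^{-a\pi/\theta}|>1$ times the distance between agents 1 and 2. If agent 2 now joins agent 3, the formation has been stretched. Agent 1 can then follow agent 2 and restore the original size at a new location.

Such a move displaces the formation by order $d$, but lowers its norm only by order $d^2$. This permits a path of infinite length. Taking $K$ to be a whole sphere in Theorem 4 gives bodies whose angular velocities tend to zero, but which return arbitrarily close to every rotation of angle $\theta_\infty$ infinitely often.

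### 4.2 Bursts

The following model motivates Theorem 6 and is not used in its proof. Let $g$ be the excess of the common norm over a stability threshold, and let $p$ be the disagreement. The system $\dot p=gp$, $\dot g=-p^2$ has the solutions

$$p=\gamma\operatorname{sech}(\gamma t),\qquad g=-\gamma\tanh(\gamma t).$$

Such a burst lowers $g$ by $2\gamma$, while $\int p\,dt=\pi$ for every $\gamma>0$. We will lower the threshold in summable steps and arrange that each resulting burst moves the formation a fixed distance.

### 4.3 Cases of convergence

**Proposition 10.** For an admissible signal, a solution of (1) converges to a point in each of the following cases.

1. There are two agents.
2. The graph Laplacians have a common positive left null vector. This covers fixed graphs and switching among balanced graphs.
3. The initial norms are at most $\varepsilon$, where $\varepsilon>0$ depends only on $n,\tau_D,T$.

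*Proof.* In case 1, $v^TL_xv\ge a(|x|)|v|^2$ gives $\dot d\le-cd$ whenever an edge is active. Thus $d$ decays exponentially, and the paths have finite length by (2).

In case 2, the null vector $w$ satisfies $\sum_iw_i\omega_i=0$. Hence

$$\frac{\mathrm d}{\mathrm dt}\sum_iw_ix_i=\sum_iw_i(L_{x_i}-L_{x_1})\omega_i=O(d^2).$$

This is integrable, and $d\to0$.

In case 3, the proof of Lemma 3 gives a time $S$ over which the linear consensus system contracts $d$ by a factor $1-c$. Since $\|L_{x_i}-I\|\le C\varepsilon$, variation of constants and (2) give $d(t+S)\le(1-c+C\varepsilon)d(t)$. For small $\varepsilon$ the paths again have finite length. $\blacksquare$

Thus three agents are necessary in Theorem 6, and the probability of convergence in Corollary 8 cannot be made zero.

## 5 Proofs

*Proof of Lemma 3.* Put $Q_i=\sum_{j\in\mathcal N_i}|x_j-x_i|^2$. From $x^TL_x=x^T$ we obtain

$$\dot V_i=\sum_{j\in\mathcal N_i}(V_j-V_i)-Q_i .$$

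Let $\Psi$ be the transition matrix of $\dot y_i=\sum_{j\in\mathcal N_i}(y_j-y_i)$. It is stochastic, and

$$V(t')=\Psi(t',t)V(t)-\int_t^{t'}\Psi(t',s)Q(s)\,ds .\tag{3}$$

This gives the monotonicity of $\overline V$, and hence existence for all future times. It also gives the last bound in (2). The other two follow from $\|L_x\|\le\pi/2$.

Consider an interval $[t,t']$ of bounded length on which the edges that are active for time at least $\tau_D$ form a strongly connected graph. We claim that

$$J:=\int_t^{t'}\sum_iQ_i\ \asymp\ d(t)^2 .\tag{4}$$

The upper bound follows from (2). By the Cauchy–Schwarz inequality, each agent moves at most $C\sqrt J$. The endpoints of each of these edges are within $\sqrt{J/\tau_D}$ of each other at some time. Adding along paths gives $d(t)\le C\sqrt J$.

For an admissible signal, every interval of length $T+2\tau_D$ has the property just used. A nonnegative solution of the linear system satisfies $\dot y_i\ge-ny_i+\sum_{j\in\mathcal N_i}y_j$. Starting from a coordinate vector, each such interval therefore adds an index at which $y$ has a uniform positive lower bound, until all indices have one. With $S=n(T+2\tau_D)$, all entries of $\Psi(t',t)$ are thus at least $c$ whenever $t'-t\ge S$. Now (3) and (4) give

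$$\overline V(t+2S)\le\overline V(t)-c\,d(t)^2 .$$

This proves the strict decrease. Integrating in $t$ yields $c\int_{t_0}^\infty d^2\le2S\pi^2$. Finally, $d\to0$ because $d^2$ is integrable and Lipschitz. $\blacksquare$

We next introduce the building blocks of the signals. A *step* $[i,j;\tau]$ is an interval of length $\tau$ on which $\mathcal N_i=\{j\}$ and all other neighbor sets are empty. For an integer $N\ge1$ and $\tau_1,\tau_2,s\ge1$, a *word* is the following sequence of steps, read from left to right:

$$\prod_{j=4}^n[3,j;1]\ \Big([3,1;s]\,[3,2;\tau_1]\,[2,3;s]\Big)^N\ [1,2;\tau_2]\ \prod_{j=3}^n[j,1;s].$$

Its union graph is strongly connected. A family of words is *bounded* if its four parameters are bounded. Finitely many steps of length at least one, followed by infinitely many words from a bounded family, form an elementary signal. A prime on a state quantity denotes its value after one word.

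When $x_1\ne0$, put $\theta=|x_1|$ and $u=x_1/\theta$, and write

$$x_j-x_1=h_ju+z_j,\qquad z_j\in u^\perp .$$

Let $z=(z_2,\dots,z_n)$ and $|z|=\max_j|z_j|$. Since $V_j-V_1=2\theta h_j+|x_j-x_1|^2$, for $\theta$ bounded away from zero and $d$ small we have

$$|h_j|\le C(r+d^2),\qquad d\asymp|z|+r .\tag{5}$$

We call a state *prepared* if $|z|=|z_2|>0$, and *strongly prepared* if also $r\le|z|$.

For $\lambda\in\mathbb C$, associate with $[i,j;\tau]$ the linear map of $\mathbb C^n$ that replaces $y_i$ by $y_j+e^{-\lambda\tau}(y_i-y_j)$. Let $M(\lambda)$ be the composition of these maps along a word. Define a row $b(\theta)$ and a matrix $A(\theta)$ by

$$b(\theta)z=y_1',\qquad (A(\theta)z)_j=y_j'-y_1',\qquad\text{where } y'=M(\lambda(\theta))\,(0,z).$$

**Lemma 11.** Let $R$ be the rotation of least angle taking $u$ to $u'$. Uniformly over a bounded family of words and over $\theta$ in a compact subinterval of $(0,\pi)$, for small $d$,

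$$R^{-1}z'=A(\theta)z+O\big((r+d^2)|z|\big),\qquad u'-u=\theta^{-1}b(\theta)z+O(d|z|).\tag{6}$$

*Proof.* By symmetry we may fix $u$. The linearization of a step at the consensus point $\theta u$ is $\dot\xi_i=L_{\theta u}(\xi_j-\xi_i)$. Hence the linearization of a word acts as $M(\lambda(\theta))$ on the components in $u^\perp$, and as $M(1)$ on those along $u$.

Both $R^{-1}z'$ and $u'-u$ are smooth functions of $(\theta,h,z)$ and of the durations. They vanish at $z=0$, because a coaxial state stays on its line. Their derivatives in $z$ at $(h,z)=0$ are $A(\theta)$ and $\theta^{-1}b(\theta)$. This proves the second estimate.

The half-turn about $u$ maps $(h,z)$ to $(h,-z)$ and changes the sign of $R^{-1}z'$. Thus $R^{-1}z'$ is odd in $z$, and so it equals $A(\theta)z+O(|h||z|+|z|^3)$. Now use (5). $\blacksquare$

Note that $R:u^\perp\to u'^\perp$ is a complex-linear isometry and that $\|R-I\|\le Cd$.

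As $s\to\infty$, each step of length $s$ becomes an exact copy in the linear maps. Following the word from $y=(0,z)$ gives

$$A(\theta)z\to(\mu z_2,0,\dots,0),\qquad b(\theta)z\to\beta z_2,\tag{7}$$

where, with $\lambda=\lambda(\theta)$,

$$\mu(\theta)=(1-e^{-\lambda\tau_1})^Ne^{-\lambda\tau_2},\qquad \beta(\theta)=(1-e^{-\lambda\tau_1})^N(1-e^{-\lambda\tau_2}).$$

Both numbers are nonzero. For fixed $N$, the convergence is in $C^1$ on compact sets of $(\theta,\tau_1,\tau_2)$, because $e^{-\lambda(\theta)s}$ and its $\theta$-derivative tend to zero. The same calculation with $\lambda=1$ shows that the limit of $M(1)$ multiplies $\max y_i-\min y_i$ by at most $e^{-\tau_2}$.

**Lemma 12.** Let $\alpha\in(0,\pi)$. Each of the following can be achieved with suitable $N$, $\tau_1>1$ and $\tau_2>3$.

1. The modulus $|\mu(\alpha)|$ has any prescribed value $m>0$, and $\beta(\alpha)$ has any prescribed argument.
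2. We have $\mu(\alpha)=1$, $|\mu|<1$ on $(0,\alpha)$, and $\partial_\theta|\mu|>0$ at $\alpha$. Moreover, $\partial_{\tau_1}\mu$ and $\partial_{\tau_2}\mu$ are linearly independent over $\mathbb R$ at $\alpha$.

*Proof.* Let $\lambda=\lambda(\alpha)$, $a=a(\alpha)$, and $f(\tau)=\log(1-e^{-\lambda\tau})$, with the principal logarithm. The real and imaginary parts of $f(\pi/\alpha)=\log(1+\mathrm i e^{-a\pi/\alpha})$ are positive. Choose a nondegenerate compact interval $H\subset(1,\pi/\alpha)$ on which $\operatorname{Re}f>0$. For $\tau_1\in H$, set

$$\tau_2=\big(N\operatorname{Re}f(\tau_1)-\log m\big)/a .$$

Then $|\mu(\alpha)|=m$, and $\tau_2>3$ for large $N$.

The function $\operatorname{Im}f$ is real-analytic, is not identically zero, and tends to zero at infinity. It is therefore not constant on $H$. A continuous argument of $\beta(\alpha)$ differs from $N\operatorname{Im}f(\tau_1)$ by less than $\pi/2$. For large $N$ it covers an interval of length $2\pi$, which proves part 1.

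For part 2, take $m=1$. A continuous argument of $\mu(\alpha)$ is $(N/a)\operatorname{Im}(\bar\lambda f(\tau_1))$. Its derivative is

$$\frac{N|\lambda|^2}{a}\operatorname{Im}\frac1{e^{\lambda\tau_1}-1},$$

which is nonzero because $0<\alpha\tau_1/2<\pi/2$. For large $N$, some $\tau_1\in H$ thus gives $\mu(\alpha)=1$. There the two partial derivatives are $N\lambda/(e^{\lambda\tau_1}-1)$ and $-\lambda$, and their ratio is not real.

Keep these parameters and let $\theta\in(0,\alpha]$. We have $|\mu(\theta)|=F(\theta)^{N/2}e^{-a(\theta)\tau_2}$, where

$$F(\theta)=1+e^{-2a(\theta)\tau_1}\Big(1-2e^{a(\theta)\tau_1}\cos\frac{\theta\tau_1}2\Big).$$

The bracket and the factor in front of it both have positive derivative. Wherever $|\mu|\ge1$ the bracket is positive, and hence $\partial_\theta|\mu|>0$ there. Since $|\mu(\alpha)|=1$, this also excludes $|\mu|\ge1$ at any smaller $\theta$. $\blacksquare$

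**Lemma 13.** Let $\mathcal X\subset\{x\in B_\pi^n:x_1\times x_2\ne0\}$ be compact and let $\eta>0$. For suitable $s_1,s_2\ge1$, the steps

$$[2,1;s_1]\,[3,1;s_2]\cdots[n,1;s_2]$$

take every state in $\mathcal X$ to a prepared state with $d\le\eta$, without moving agent 1. If $\mathcal X$ is a single state in which agent 1 has the largest norm, the final state can be made strongly prepared.

*Proof.* During $[j,1;\cdot]$, the vector $y=x_j-x_1$ satisfies $\dot y=-L_{x_1+y}\,y$. It decays exponentially, uniformly on $\mathcal X$. This vector field is tangent to the line $\mathbb Rx_1$, so $z_2$ never vanishes, by uniqueness of solutions. Choose $s_1$ large. By compactness, $|z_2|$ is then bounded below, and a large $s_2$ proves the first claim.

For the second, put $a=a(|x_1|)$. During the first step $|x_2|\le|x_1|$, so $|y|\le Ce^{-at}$. Tangency to the line gives $\dot z_2=-\lambda(|x_1|)z_2+O(|y||z_2|)$, and hence $|z_2|\ge ce^{-at}$. On the other hand,

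$$\frac{\mathrm d}{\mathrm dt}(V_2-V_1)=-(V_2-V_1)-|y|^2 .$$

Since $0<a<1$, this gives $V_2-V_1=o(e^{-at})$. Take $s_1$ so large that $|V_2-V_1|\le|z_2|/2$, and then take $s_2$ large. $\blacksquare$

**Lemma 14.** For each compact interval $I\subset(0,\pi)$, there are a finite set of words and constants $\bar d,c_1,C_1>0$ with the following property. Let $x$ be strongly prepared, with $\theta\in I$ and $d\le\bar d$. For each $m\in\{1/3,3\}$ and each unit vector $v\in u^\perp$, one of the words gives a strongly prepared state $x'$ with

$$\tfrac34m|z|\le|z'|\le\tfrac43m|z|,\qquad |u'-u-\sigma v|\le\sigma/10$$

for some $\sigma\in[c_1|z|,C_1|z|]$.

*Proof.* Define $\phi$ by $e^{\mathrm i\phi}z_2=|z|v$. For given $(\theta,\phi,m)$, Lemma 12(1) provides parameters with $|\mu|=m$ and $\arg\beta=\phi$. Take $s$ large and then $\bar d$ small. By (6) and (7), the state $x'$ is prepared and the displayed inequalities hold, with $\sigma=|\beta||z|/\theta$. Since $e^{-\tau_2}<1/8$, equations (2), (3) and (5) give

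$$r'\le r/8+Cd^2\le|z|/4\le|z'| .$$

These estimates can be obtained with a margin, so the same word works for all nearby $(\theta,\phi)$. Compactness gives a finite set of words. $\blacksquare$

In the next two proofs, put $\theta_+=\max_i|x_i^0|$. We label the agents so that $|x_1^0|=\theta_+$ and $x_1^0\times x_2^0\ne0$. The index $k$ refers to the state after $k$ words.

*Proof of Theorem 4.* **Only if.** The limit set of a bounded continuous curve is nonempty, compact and connected. By Lemma 3, it lies in the sphere of radius $(\lim\overline V)^{1/2}<\theta_+$.

**If.** Apply Lemma 14 with $I=[\theta_\infty,\theta_+]$. Put $G=\underline V-\theta_\infty^2$ and fix a small $\varepsilon>0$. By Lemma 13, we can reach a strongly prepared state with $G>0$ and $d\le\varepsilon G$. From then on, choose $m=3$ when $|z|\le\varepsilon G$, and $m=1/3$ otherwise. The directions $v$ are specified below.

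The inequality $0<|z|\le5\varepsilon G$ is preserved. Indeed, it implies $\theta\in I$ and $d\le C\varepsilon\le\bar d$, so Lemma 14 applies. By (2), for small $\varepsilon$,

$$G'\ge G-C|z|^2\ge(1-5C\varepsilon|z|)\,G\ge\tfrac45G .\tag{8}$$

For either choice of $m$, we then have $|z'|\le4\varepsilon G\le5\varepsilon G'$.

Whatever directions are chosen, the signal is elementary. By Lemma 3, $|z^k|\to0$ and $G_k$ has a limit. If this limit were positive, we would eventually always choose $m=3$, and $|z^k|$ would grow. Hence $G_k\to0$. By (8), this forces $\sum_k|z^k|=\infty$.

It remains to choose the directions. Since $K/\theta_\infty$ is compact and connected, it is the cluster set of a sequence $p_1,p_2,\dots$ of its own points with $|p_{l+1}-p_l|\to0$. To obtain one, join successively finer finite nets by chains with successively shorter steps.

Start with the target $p_1$. When the target is $p_l$, let $v$ point along a shortest spherical arc from $u_k$ to $p_l$, and choose any $v$ if the two points coincide. If this arc has length at most $C_1|z^k|$, pass to the next target after the word. Otherwise Lemma 14 shows, for small $\varepsilon$, that the word reduces the spherical distance to $p_l$ by at least $\sigma/2\ge c_1|z^k|/2$. Since $\sum|z^k|=\infty$, every target is passed after finitely many words.

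When $p_l$ becomes the target, its distance from $u_k$ is at most $\operatorname{dist}(p_{l-1},p_l)+C|z^{k-1}|$. Afterwards this distance decreases until the target is passed. Thus the distance from $u_k$ to the current target tends to zero, and the cluster set of $(u_k)$ is $K/\theta_\infty$. During word $k$ the agents move by $O(d_k)\to0$, and their norms tend to $\theta_\infty$. Hence $\Omega=K$. $\blacksquare$

*Proof of Theorem 5.* **Only if.** This follows from Lemma 3.

**If.** Apply Lemma 14 with $I=[\theta_+/2,\theta_+]$. The assumptions imply $\rho\to0$. Choose $t_0$ so large that $\sup_{t\ge t_0}\rho$ and $\int_{t_0}^\infty\rho^2$ are small, and that after $t_0$ the function $\rho$ changes by a factor between $4/5$ and $5/4$ during any word.

Use Lemma 13 to reach a strongly prepared state with $d\le\rho(t_0)$, and reset the clock to $t_0$. This is harmless, because a fixed time shift changes $\rho$ by a bounded factor. At the start of each word, put $P=|z|/\rho(t)$. Choose $m=3$ if $P\le1$, and $m=1/3$ otherwise, with any direction $v$. Then

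$$P\le1\ \Rightarrow\ P\le P'\le5P,\qquad P>1\ \Rightarrow\ P/5\le P'\le P .$$

So $P$ stays in $[\min(P_0,1/5),5]$ for as long as Lemma 14 applies. By (2) and (5), during that time $d\le C\rho$, and $\underline V$ decreases by at most $C\int_{t_0}^\infty\rho^2$, with $C$ independent of $t_0$. The choice of $t_0$ therefore keeps $\theta\in I$ and $d\le\bar d$ forever.

Now (2) and (5) give $d\asymp\rho$ after the preparation. During the preparation, both functions are positive and continuous. $\blacksquare$

For Theorem 6, the words must be chosen without knowledge of the state. We first construct words that lose stability at a prescribed norm, with eigenvalue exactly one.

**Lemma 15.** For each compact interval $I\subset(0,\pi)$, there is a bounded family of words $W_\alpha$, $\alpha\in I$, with the following properties. All constants are independent of $\alpha,\theta\in I$.

1. The matrix $A(\theta)$ has an eigenvalue $\nu(\theta)$ and a corresponding left eigenvector $\ell(\theta)$, both Lipschitz in $\theta$, with $|\nu|\ge c$ and $\nu(\alpha)=1$.
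2. We have $|\nu(\theta)|\le1-c(\alpha-\theta)$ for $\theta\le\alpha$, and $|\nu(\theta)|\ge1+c(\theta-\alpha)$ for $\alpha\le\theta\le\alpha+c$.
3. If $|z|=|z_2|$, then $|\ell z|\asymp|z|\asymp|(Az)_2|$, and $|(Az)_j|\le|(Az)_2|/2$ for $j\ge3$.
4. There is a number $\beta_\alpha$ with $|\beta_\alpha|\asymp1$ such that $|bz-\beta_\alpha\ell z|\le|\beta_\alpha\ell z|/10$ whenever $|z|=|z_2|$ and $|\theta-\alpha|\le c$.

*Proof.* Fix $\alpha_0\in I$ and take parameters from Lemma 12(2). Choose a small compact neighborhood $U$ of $(\tau_1,\tau_2)$ and a small open interval $H$ about $\alpha_0$. We may assume that, for parameters in $U$, we have $\partial_\theta|\mu|\ge c$ on $H$ and $|\mu|\le1-c$ on the part of $I$ to the left of $H$.

The limit matrix in (7) has the simple eigenvalue $\mu$, with left eigenvector $z\mapsto z_2$. For large $s$, the matrix $A$ therefore has a simple eigenvalue $\nu$ and a left eigenvector $\ell$ that converge to these in $C^1(I\times U)$.

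The derivative of $\mu(\alpha_0)$ with respect to $(\tau_1,\tau_2)$ is invertible. By the inverse function theorem, every map sufficiently $C^1$-close to $(\tau_1,\tau_2)\mapsto\mu(\alpha_0)$ takes the value $1$ in $U$. Thus, for one large $s$ and all $\alpha$ near $\alpha_0$, there are parameters in $U$ with $\nu(\alpha)=1$.

Properties 1 and 2 follow from the $C^1$ convergence. Properties 3 and 4 follow from (7), with $\beta_\alpha=\beta(\alpha)$. Finitely many such neighborhoods of points $\alpha_0$ cover $I$. $\blacksquare$

Now fix $0<\theta_\infty<\theta_+<\pi$, take these words for $I=[\theta_\infty/2,\theta_+]$, and define

$$\gamma_\alpha(x)=d(x)+\max(|x_1|-\alpha,0).$$

**Lemma 16.** There are $C_0\ge1$ and $\gamma_0,\delta_0>0$ such that the following holds for every $\alpha\in[\theta_\infty,\theta_+]$. Let $x^0$ be prepared, with all norms at most $\theta_+$, with $\theta_0=|x_1^0|\ge\theta_\infty$, and with $\gamma:=\gamma_\alpha(x^0)\le\gamma_0$. Let $x^k$ be the state after $k$ repetitions of $W_\alpha$.

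1. Every $x^k$ is prepared, $d_k\le C_0\gamma$, and $\theta_k\ge\theta_0-C_0\gamma$.
2. We have $\gamma_\alpha(x^k)\to0$, uniformly on compact sets of such initial states.
3. If $\theta_0-\alpha\ge C_0d_0$, then $|u_k-u_l|>\delta_0$ for some $k,l$.

*Proof.* **One word.** Consider prepared states with all norms at most $\theta_+$, with $\theta\ge3\theta_\infty/4$, and with $d$ below a small fixed constant. We call this set the working region. For such a state, the next state has all norms in $I$, and it is prepared by (6) and Lemma 15(3).

The stochastic matrix $M(1)$ is irreducible, and its nonzero entries are bounded below uniformly in $\alpha$. Its first column is positive: every agent $j\ge3$ follows agent 1, and agent 2 follows agent 3 after agent 3 has done so. Let $w$ be its stationary probability vector. Then $w_i\ge c$. Put

$$g=(w^TV)^{1/2}-\alpha .$$

The diagonal entries of $\Psi$ are bounded below during a word. Hence (3) and (4) give a constant $q\in(0,1)$ such that

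$$g-g'\asymp d^2,\qquad r'\le qr+Cd^2,\qquad |\theta-\alpha-g|\le Cr .\tag{9}$$

In particular, $|\theta'-\theta|\le C(r+d^2)$. For $\zeta=\ell(\theta)z\in u^\perp$, Lemmas 11 and 15 now give

$$R^{-1}\zeta'=\nu(\alpha+g)\,\zeta+O\big((r+d^2)|\zeta|\big).\tag{10}$$

Let $Y=|\zeta|^2e^{K_1r}+r^2$, so that $Y\asymp d^2$. Choose $K_1$ so that $K_1(1-q)r$ absorbs the relative error of order $r$ in (10). Since $r'^2\le qr^2+Cd^4$, we obtain

$$Y'\le\max(|\nu(\alpha+g)|^2,q)\,e^{Cd^2}\,Y .$$

By (9), the factor $e^{Cd^2}$ is absorbed by passing to $y=e^{K_2g}Y$ with $K_2$ large. Lemma 15 then gives

$$y\asymp d^2\asymp g-g',\qquad y'\le\begin{cases}(1+Cg)\,y,&g>0,\\ (1-c|g|)\,y,&g\le0.\end{cases}\tag{11}$$

**Part 1.** We argue up to and including the first iterate outside the working region. Initially, $y_0\le C\gamma^2$ and $g_0\le C\gamma$.

While $g_k>0$, (11) gives $y_{k+1}-y_k\le Cg_0(g_k-g_{k+1})$. Hence $y_k\le C\gamma^2$ during this period, and also at the first index with $g_k\le0$. Up to that index, $g$ decreases by at most $C\gamma$.

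Afterwards $y_k$ decreases, and (11) gives $\sum|g_k|y_k\le C\gamma^2$ over the remaining indices. The words with $g_k\le-\gamma$ therefore lower $g$ by at most $C\gamma$ in total. Those with $-\gamma<g_k\le0$ lower it by at most $\gamma+C\gamma^2$.

Consequently $d_k\le C\gamma$ and $g_0-g_k\le C\gamma$. By (9), also $\theta_k\ge\theta_0-C\gamma$. For small $\gamma_0$, these bounds exclude an exit from the working region. This proves part 1.

**Part 2.** By (9) and part 1, $\sum_k(r_k+d_k^2)\le C\gamma$. In particular, $d_k\to0$. From (10) we obtain, with uniform constants,

$$|\zeta_k|^2\asymp p_k:=|\zeta_0|^2\prod_{l<k}|\nu(\alpha+g_l)|^2 .\tag{12}$$

If $g_k\ge0$ for all $k$, then $p_k\ge p_0>0$ by Lemma 15(2), contrary to $d_k\to0$. So for every $\eta>0$ there is an index with $g_k<0$ and $y_k<\eta^2$.

These two conditions are open in $x^0$, and by (11) they persist at all later indices. They imply $\gamma_\alpha(x^k)\le C\eta$. A finite cover gives uniformity on compact sets.

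**Part 3.** For large $C_0$, the hypothesis and (9) give $g_0\asymp\gamma$. Let $j$ be the first index with $g_j\le g_0/2$, which exists by part 2. By (5) and (9),

$$g_0/2\le C\sum_{k<j}\big(|\zeta_k|^2+r_k^2\big).$$

Since $\sum r_k^2\le(\sum r_k)^2\le C\gamma^2$, for small $\gamma_0$ we have $\sum_{k<j}p_k\ge c\gamma$. Lemma 15(2) gives $p_{k+1}-p_k\ge c\gamma p_k$ for $k<j$. Summing and using (12), we find $|\zeta_j|\ge c\gamma$.

Regard $v_k=\beta_\alpha\zeta_k$ as a vector in $\mathbb R^3$. For all $k$ we have $|g_k|+d_k\le C\gamma$. Since $\nu(\alpha)=1$ and $\|R-I\|\le C\gamma$, equation (10) gives $|v_{k+1}-v_k|\le C\gamma^2$. There is therefore a constant $c_2>0$ such that

$$|v_k-v_j|\le|v_j|/10\qquad\text{for } j\le k\le j+c_2/\gamma .$$

For these $k$ and small $\gamma_0$, (6) and Lemma 15(4) give

$$|\theta_k(u_{k+1}-u_k)-v_j|\le|v_j|/2 .$$

Thus at least $c_2/\gamma$ consecutive increments of $u$ each have a component of at least $|v_j|/(2\pi)\ge c\gamma$ along $v_j$. Their sum has length bounded below independently of $\gamma$. $\blacksquare$

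*Proof of Theorem 6.* Let $\theta_+$ be the largest norm of an agent on $\mathcal X$. For a small $\varepsilon\in(0,1)$, put

$$\Delta_k=\frac{\theta_+-\theta_\infty}{(1+\varepsilon)^k},\qquad \alpha_k=\theta_\infty+\Delta_k,\qquad \kappa=\min\Big(\frac12,\ \frac{\min_{\mathcal X}|x_1|-\theta_\infty}{\Delta_0}\Big).$$

We require $2\pi\varepsilon\le\gamma_0$ and $4C_0(1+C_0)\varepsilon\le\kappa$. Note that $\Delta_{k-1}-\Delta_k=\varepsilon\Delta_k$.

We construct the signal in stages. At the end of stage $k$, every solution from $\mathcal X$ will be prepared and satisfy

$$\gamma_{\alpha_k}(x)\le\varepsilon^2\Delta_{k+1},\qquad \theta-\theta_\infty\ge\kappa\Delta_k .\tag{13}$$

Stage $0$ is given by Lemma 13. Stage $k\ge1$ consists of repetitions of $W_{\alpha_k}$. At its start, the states form a compact set and satisfy $\gamma_{\alpha_k}\le2\varepsilon\Delta_k\le\gamma_0$. Thus Lemma 16 applies.

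The second inequality in (13) holds for any number of repetitions, as the following two cases show.

- If $\theta>\alpha_k$ at the start, then $\theta-\theta_\infty\ge(1-2C_0\varepsilon)\Delta_k\ge\kappa\Delta_k$ at the end.
- If $\theta\le\alpha_k$ at the start, then $\gamma_{\alpha_k}=d\le\varepsilon^2\Delta_k$. So $\theta$ decreases by at most $C_0\varepsilon^2\Delta_k\le\kappa(\Delta_{k-1}-\Delta_k)$.

By Lemma 16(2), the first inequality in (13) holds for all the solutions after sufficiently many repetitions.

Call stage $k$ *active* for a solution if $\theta-\alpha_k\ge C_0d$ at its start. The starting states with this property form a compact set, and the inequality in Lemma 16(3) is open in the starting state. We can therefore choose the number of repetitions so large that the displacement in Lemma 16(3) occurs within the stage, for every solution for which the stage is active.

This defines one signal. It is elementary because the family $W_\alpha$ is bounded. Lemma 3 and (13) give $d\to0$ and $|x_i|\to\theta_\infty$.

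Finally, suppose some solution has no active stage after stage $k_0$. At the start of each later stage $k$, it satisfies

$$\gamma_{\alpha_k}\le(1+C_0)d\le(1+C_0)\varepsilon^2\Delta_k .$$

By Lemma 16(1), the total subsequent decrease of $\theta$ is at most

$$C_0(1+C_0)\varepsilon^2\sum_{k>k_0}\Delta_k=C_0(1+C_0)\,\varepsilon\Delta_{k_0}<\kappa\Delta_{k_0}.$$

Together with (13), this contradicts $\theta\to\theta_\infty$. Every solution therefore has infinitely many active stages. In each of them $u$ takes two values more than $\delta_0$ apart, so $\operatorname{diam}\Omega\ge\theta_\infty\delta_0$. $\blacksquare$
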